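\documentclass[aps,pra,reprint,amsmath,amssymb]{revtex4-1}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the subadditivity range of the R\'enyi entropies for bosonic and fermionic Gaussian states: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
R\'enyi entropies are widely used to quantify many-body correlations, although the mutual information built from them can be negative. Camilo, Landi and Eli\"ens determined when this is excluded for Gaussian states of finitely many modes: subadditivity holds at every order $\alpha\ge0$ for bosons, and precisely in the range $0\le\alpha\le2$ for fermions. Their argument relies on the solution of the Gaussian marginal problem and on the Sing--Thompson theorem. We give a short proof that needs neither. The commutation relations, together with the polar decomposition in the bosonic case, show that local occupation numbers are at least as large as averages of the global ones. Jensen's inequality then gives subadditivity.
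\end{abstract}

\maketitle

\section{\label{sec:int}Introduction}

Much of what is known about correlations in many-body quantum systems is expressed through the R\'enyi entropies
\begin{equation}
S_\alpha(\rho)=\frac{1}{1-\alpha}\ln\tr\rho^\alpha ,
\end{equation}
where the orders $\alpha=0,1,\infty$ are defined as limits. For a system with two parts $A$ and $B$ they give the R\'enyi mutual information
\begin{equation}
\mathcal I_\alpha(A\!:\!B)=S_\alpha(\rho_A)+S_\alpha(\rho_B)-S_\alpha(\rho_{AB}),
\end{equation}
which has been measured with cold atoms \cite{Islam}. A measure of correlations should not be negative, so one would like to have subadditivity (SA),
\begin{equation}\label{SA}
S_\alpha(\rho_{AB})\le S_\alpha(\rho_A)+S_\alpha(\rho_B).
\end{equation}
This is true of the von Neumann entropy, $\alpha=1$, but it can fail at other orders, for instance after a quench of the Ising chain \cite{Kormos}.

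Gaussian states are better behaved. Adesso, Girolami and Serafini showed that bosonic Gaussian states obey even strong subadditivity at $\alpha=2$ \cite{AGS}. Camilo, Landi and Eli\"ens \cite{CLE} then settled SA for Gaussian states of finitely many modes. It holds for all $\alpha\ge0$ for bosons and for $0\le\alpha\le2$ for fermions, and it has fermionic counterexamples at each $\alpha>2$. They also made conjectures about strong subadditivity on the basis of numerics, which we do not address.

The proof in Ref.~\cite{CLE} orders the local and global normal-mode spectra, quotes inequalities between their partial sums, and combines these with a concavity estimate by Abel summation. The quoted inequalities come from the Sing--Thompson theorem for fermions \cite{Sing,Thompson} and from the Gaussian marginal problem for bosons \cite{Eisert}. The bosonic ones are the harder part, because symplectic transformations do not preserve ordinary eigenvalues. They go back to Hiroshima \cite{Hiroshima}, who used the Euler decomposition of a symplectic matrix, Schur's majorization theorem and the max-min principle. Bhatia and Jain \cite{BJ} gave two further derivations, one by symplectic interlacing and one by the Euler decomposition and a theorem of Elsner and Friedland. The inequalities also follow from Schur's theorem and a recent eigenvalue comparison of Mishra \cite{Mishra}, proved with Sylvester's law of inertia and Cauchy interlacing. Separately, the bosonic entropies have an integral representation in the restricted range $0<\alpha\le2$ \cite{Review}.

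Here we prove the SA theorem of Ref.~\cite{CLE} in full without ordering any spectrum, and hence without partial sums, variational principles or interlacing. Beyond the normal-mode form that gives the entropies, we use one fact about matrices: for square $X$, the products $XX^\dagger$ and $X^\dagger X$ are unitarily equivalent. The matrix to which we apply it already occurs in Hiroshima's proof, as a product of Euler factors. The simplification is to read that matrix off the Bogoliubov transformation, and to see that one polar decomposition then supplies the weights for Jensen's inequality. For fermions the weights come from Schur's classical argument, for which we claim no novelty.

Section~\ref{sec:entropies} recalls the entropy formulas, Sec.~\ref{sec:SA} contains the proof, and Sec.~\ref{sec:final} adds some comments. Appendix~\ref{app} gives short proofs of the two one-variable concavity statements that are needed.

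\section{\label{sec:entropies}R\'enyi entropy for Gaussian states}

We recall the standard normal forms, written in terms of occupation numbers. Throughout, the system has $N<\infty$ modes $c_1,\dots,c_N$. For either statistics, the reduction of a Gaussian state to a subset of the modes is again Gaussian.

\subsection{Bosonic systems}

First moments can be removed by local displacements, which change none of the entropies, so we take them to be zero. By Williamson's theorem \cite{Williamson,Serafini}, a Gaussian state $\rho$ has normal modes $b_1,\dots,b_N$. These are linear combinations of the $c_j$ and $c_j^\dagger$ that obey the canonical commutation relations, and $\rho$ is a product of thermal states of the $b_k$, the vacuum being allowed. In particular,
\begin{equation}\label{moments}
\langle b_k^\dagger b_l\rangle=m_k\delta_{kl},\qquad \langle b_kb_l\rangle=0,
\end{equation}
with occupation numbers $m_k\ge0$. A thermal mode of occupation $n$ has eigenvalues $n^r/(n+1)^{r+1}$, $r=0,1,\dots$. Summing a geometric series gives $S_\alpha(\rho)=\sum_k g^+_\alpha(m_k)$, where
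\begin{equation}\label{gplus}
g^+_\alpha(n)=\frac{\ln\left[(n+1)^\alpha-n^\alpha\right]}{\alpha-1}.
\end{equation}
For $0<\alpha<\infty$, $\alpha\ne1$, this function is increasing and concave on $[0,\infty)$ (Appendix~\ref{app}).

\subsection{Fermionic systems}

A fermionic Gaussian state likewise has normal modes $b_k$, linear in the $c_j$ and $c_j^\dagger$ and obeying the canonical anticommutation relations, such that \cite{Bravyi}
\begin{equation}
\rho=\prod_{k=1}^N\left[(1-m_k)\,b_kb_k^\dagger+m_k\,b_k^\dagger b_k\right].
\end{equation}
Equation~\eqref{moments} holds again. Exchanging $b_k$ with $b_k^\dagger$ where necessary, we always take $0\le m_k\le\frac12$. Now $S_\alpha(\rho)=\sum_k g^-_\alpha(m_k)$, where
\begin{equation}\label{gminus}
g^-_\alpha(n)=\frac{\ln\left[(1-n)^\alpha+n^\alpha\right]}{1-\alpha}.
\end{equation}
For $0<\alpha\le2$, $\alpha\ne1$, this function is increasing and concave on $[0,\frac12]$ (Appendix~\ref{app}).

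\section{\label{sec:SA}Subadditivity}

We now prove the result of Ref.~\cite{CLE}.

\medskip
\noindent\textbf{Theorem.} \emph{Let $\rho_{AB}$ be a Gaussian state of finitely many modes, divided into two sets $A$ and $B$. Then \eqref{SA} holds for $0\le\alpha\le\infty$ if the modes are bosonic, and for $0\le\alpha\le2$ if they are fermionic. For each $2<\alpha\le\infty$ some Gaussian state of two fermionic modes violates \eqref{SA}.}
\medskip

In proving \eqref{SA} we may assume $\alpha\ne0,1,\infty$, since the inequality passes to limits. This covers the bosonic case $\alpha=0$ both when $S_0\in[0,\infty]$ is the logarithm of the rank and when $\mathcal I_0$ is read as the limit of $\mathcal I_\alpha$, as in Ref.~\cite{CLE}.

Let $b_k$ be the normal modes of $\rho_{AB}$, with occupations $m_k$. Let $a_1,\dots,a_N$ be the normal modes of $\rho_A$ followed by those of $\rho_B$, with occupations $n_j$. Writing $g=g^\pm_\alpha$, with upper signs for bosons, we have
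\begin{equation}
\mathcal I_\alpha(A\!:\!B)=\sum_j g(n_j)-\sum_k g(m_k).
\end{equation}
The $a_j$ together satisfy the canonical relations, since the two groups are built from disjoint sets of modes. Thus $\{a_j,a_j^\dagger\}_j$ and $\{b_k,b_k^\dagger\}_k$ are two bases for the linear combinations of the $c_j$ and $c_j^\dagger$, and
\begin{equation}\label{bog}
a_j=\sum_k\left(u_{jk}b_k+v_{jk}b_k^\dagger\right)
\end{equation}
for some $N\times N$ matrices $u$ and $v$. We may evaluate $n_j=\langle a_j^\dagger a_j\rangle$ in the full state, where \eqref{moments} gives
\begin{equation}\label{occ}
n_j=\sum_k\left[|u_{jk}|^2m_k+|v_{jk}|^2(1\pm m_k)\right].
\end{equation}

For each statistics we will find weights $P_{jk}\ge0$ with
\begin{equation}\label{key}
n_j\ge\sum_kP_{jk}m_k,\qquad \sum_kP_{jk}=\sum_jP_{jk}=1 .
\end{equation}
This proves SA. Indeed, $g$ is increasing and concave, so
\begin{equation}
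g(n_j)\ge g\Big(\sum_kP_{jk}m_k\Big)\ge\sum_kP_{jk}\,g(m_k),
\end{equation}
and summing over $j$ gives $\mathcal I_\alpha\ge0$.

\subsection{Bosons}

The relations $[a_j,a_l^\dagger]=\delta_{jl}$ say that $uu^\dagger=1+vv^\dagger\ge1$. Since $u$ is square, $u^\dagger u\ge1$ as well. Put $D=\diag(m_1,\dots,m_N)$ and $X=uD^{1/2}$, so that
\begin{equation}
X^\dagger X=D^{1/2}u^\dagger u\,D^{1/2}\ge D .
\end{equation}
Take a polar decomposition $X=W(X^\dagger X)^{1/2}$ with $W$ unitary, which exists even if $X$ is singular. Then
\begin{equation}
uDu^\dagger=XX^\dagger=W(X^\dagger X)W^\dagger\ge WDW^\dagger .
\end{equation}
Dropping the non-negative $v$ terms in \eqref{occ}, we obtain
\begin{equation}
n_j\ge(uDu^\dagger)_{jj}\ge\sum_k|W_{jk}|^2m_k .
\end{equation}
The rows and columns of $W$ are unit vectors, so \eqref{key} holds with $P_{jk}=|W_{jk}|^2$.

\subsection{Fermions}

Take $P_{jk}=|u_{jk}|^2+|v_{jk}|^2$. Since $1-m_k\ge m_k$, Eq.~\eqref{occ} gives the inequality in \eqref{key}. The rows of $P$ sum to one because $\{a_j,a_j^\dagger\}=1$. For the columns, note that $u_{jk}=\{a_j,b_k^\dagger\}$ and $v_{jk}=\{a_j,b_k\}$, so the inverse of \eqref{bog} is
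\begin{equation}
b_k=\sum_j\left(u_{jk}^*\,a_j+v_{jk}\,a_j^\dagger\right).
\end{equation}
Hence $\sum_jP_{jk}=\{b_k,b_k^\dagger\}=1$, and \eqref{key} holds.

For $\alpha>2$ we use a two-mode hopping state, as in Ref.~\cite{CLE}. Give the normal modes $b_{1,2}=(c_1\pm c_2)/\sqrt2$ the occupations $m_1=2\epsilon$ and $m_2=0$. Each of $A=\{c_1\}$ and $B=\{c_2\}$ then has occupation $\epsilon$. As $n\to0$ we have $n^\alpha=o(n^2)$, so \eqref{gminus} becomes
\begin{equation}
g^-_\alpha(n)=\frac{\alpha}{\alpha-1}\Big(n+\frac{n^2}{2}\Big)+o(n^2).
\end{equation}
Therefore
\begin{equation}
\mathcal I_\alpha=2g^-_\alpha(\epsilon)-g^-_\alpha(2\epsilon)=-\frac{\alpha}{\alpha-1}\,\epsilon^2+o(\epsilon^2),
\end{equation}
which is negative for small $\epsilon>0$. At $\alpha=\infty$ we have $g^-_\infty(n)=-\ln(1-n)$, and the same computation applies with $\alpha/(\alpha-1)$ replaced by $1$. This completes the proof of the theorem.

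\section{\label{sec:final}Final remarks}

For both statistics, SA comes from the comparison \eqref{key} of occupation numbers. That comparison is equivalent to the partial-sum inequalities used in Ref.~\cite{CLE}, and what is new here is its direct bosonic derivation. It does not involve $\alpha$. The fermionic threshold $\alpha=2$ is therefore a property of the single-mode function $g^-_\alpha$ alone.

For bosons with $1<\alpha<\infty$ there is also an independent argument, which extends the determinant proof for $\alpha=2$ \cite{AGS}. Two centered Gaussian states with covariance matrices $\Gamma$ and $\Gamma'$ have overlap $\det[(\Gamma+\Gamma')/2]^{-1/2}$, when the vacuum has $\Gamma=1$ \cite{Serafini}. Let $\Gamma$ belong to $\rho=\rho_{AB}$, and put $\sigma=\rho_A\otimes\rho_B$. The operator $\sigma^{\alpha-1}$ is a positive multiple of a centered Gaussian product state, whose covariance matrix $\Gamma'$ is block diagonal. Replacing $\rho$ by $\sigma$ deletes the off-diagonal blocks of the positive definite matrix $\Gamma+\Gamma'$. By Fischer's inequality \cite{HJ}, this cannot lower its determinant. Together with H\"older's inequality, this gives
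\begin{equation}
\tr\sigma^\alpha\le\tr(\rho\,\sigma^{\alpha-1})\le(\tr\rho^\alpha)^{1/\alpha}(\tr\sigma^\alpha)^{1-1/\alpha}.
\end{equation}
Hence $\tr\sigma^\alpha\le\tr\rho^\alpha$, which is \eqref{SA}. This argument does not reach $\alpha<1$, whereas that of Sec.~\ref{sec:SA} treats all bosonic orders at once.

\appendix

\section{\label{app}Concavity properties of the functions $g^\pm_\alpha$}

The properties proved here are known: see Refs.~\cite{Hiroshima,CLE} for bosons and Refs.~\cite{BR,CLE,LSS} for fermions. We take $0<\alpha<\infty$, $\alpha\ne1$. Both functions are continuous, so it is enough to work in the interior of their intervals.

\emph{Bosons.} Differentiating \eqref{gplus} gives
\begin{equation}
\frac{1}{(g^+_\alpha)'(n)}=\frac{\int_n^{n+1}t\cdot t^{\alpha-2}\,dt}{\int_n^{n+1}t^{\alpha-2}\,dt}.
\end{equation}
The right side is the center of mass of $[n,n+1]$ for the density $t^{\alpha-2}$, known as a Stolarsky mean \cite{Stolarsky}. It is positive. It increases with $n$, because sliding the interval to the right adds mass on the right of the center and removes mass on its left. So $(g^+_\alpha)'$ is positive and decreasing, as required.

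\emph{Fermions.} Let $0<n<\frac12$, $q=1-n$ and $f(n)=n^\alpha+q^\alpha$. Then
\begin{align}
f'&=-\alpha(\alpha-1)\int_n^q t^{\alpha-2}\,dt,\\
f''&=\alpha(\alpha-1)\left(n^{\alpha-2}+q^{\alpha-2}\right).
\end{align}
The first formula shows that $g^-_\alpha=(\ln f)/(1-\alpha)$ is increasing. For $\alpha<1$ the second shows that $f$ is concave, and hence so are $\ln f$ and $g^-_\alpha$.

For $1<\alpha\le2$ the function $t^{\alpha-2}$ is convex, so the trapezoid rule overestimates its integral:
\begin{equation}
|f'|\le\tfrac12(q-n)f''.
\end{equation}
Expanding a product and dropping its two negative terms also gives
\begin{equation}
(q-n)|f'|=\alpha(q-n)\left(q^{\alpha-1}-n^{\alpha-1}\right)\le\alpha f\le2f .
\end{equation}
Multiplying the two bounds yields $(f')^2\le ff''$. Thus $\ln f$ is convex and $g^-_\alpha$ is concave.

\end{document}
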